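# Computing the Critical Discount Factor of Symmetric Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated game with restarts, anonymous partners follow an agreed sequence of actions, and a deviation sends them back to its beginning. Berker and Conitzer showed how to optimize such a sequence as the discount factor tends to 1. We ask how patient the players actually have to be. As in their model, the game is finite and symmetric, and both players follow the same pure sequence. We prove that an optimal sequence remains an equilibrium at every larger discount factor, although other equilibrium sequences need not. Hence every nontrivial payoff target has a *critical discount factor*. This number is algebraic and can be computed exactly. With inputs in binary, comparing it with a given rational is PSPACE-hard, and comparing it with any fixed rational in $(0,1)$ is NP-complete for games with four actions. Nevertheless, the corresponding interest rate has a fully polynomial-time approximation scheme. Once the interest rate is divided by $1+\varepsilon$, the original optimal per-round payoff is matched by an exact equilibrium whose hazing period consists of at most $8/\varepsilon$ rounds followed by one repeated action.

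## 1 Introduction

A player who can abandon a partner and find a new one can only be punished by the cost of starting over. Relationships therefore begin with a *hazing period* of low payoffs. Impatience threatens this arrangement from two sides. The hazing must be severe enough that nobody cheats late in a relationship. It must also be mild enough that nobody prefers to cheat in the first round of one relationship after another. Consider the game in Table 1.

| | low | mid | high |
|---|---|---|---|
| **low** | 0, 0 | 6, 3 | 13, 0 |
| **mid** | 3, 6 | 4, 4 | 0, 0 |
| **high** | 0, 13 | 0, 0 | 8, 8 |

*Table 1: A symmetric game with no symmetric pure Nash equilibrium.*

At discount factor $\beta=1/2$, the sequence (low, mid, high, high, …) is worth 3 per round. It is just barely stable: a player is indifferent to cheating in the first round, and again once high is reached. At smaller discount factors the two requirements conflict, and no sequence is stable.

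One might expect more patience to relax both requirements. But the punishment for cheating is the sequence itself, and a more patient player may mind it less. Take the sequence that plays low twice, mid five times, high once, and then mid forever. Cheating against high gains 5 and costs $4\beta+4\beta^2-4\beta^8$. This sequence is stable at $\beta=0.9$, where the cost is about 5.12. It is unstable at $\beta=0.95$, where the cost is about 4.76.

So it is not evident that a game has a threshold of patience at all. Nor is it evident that any finite search decides whether a given discount factor suffices. We ask: *how patient must the players be to sustain a given payoff with restarts, and can this be computed?*

### 1.1 Related Work

Berker and Conitzer [2024] introduced the model. For a given discount factor, they show by compactness that an optimal sequence exists whenever a stable one does. They also show that its payoffs are eventually constant, without bounding when. Their computational results concern the limit $\beta\to1$, where minimizing the hazing is weakly NP-hard and has a fully polynomial-time approximation scheme (FPTAS). Fleischmann, Fragkia and Berker [2025] treat asymmetric games and sequences in the same limit. For the two-action prisoner's dilemma, Russell, Leung and Turrini [2026] determine the discount factor above which cooperative sequences become stable. Fujiwara-Greve and Okuno-Fujiwara [2009] study the trust-building period that this game requires.

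In ordinary repeated games, the equilibrium payoff set grows with the discount factor under convexity assumptions [Abreu et al., 1990]. Without public randomization, monotonicity can fail [Mailath et al., 2002]. Berg [2017] shows that equilibrium paths survive an increase in patience provided that the punishments do not become milder. In our setting they do become milder. Cavounidis et al. [2025] study profiles that are equilibria at all sufficiently high discount factors. Theorem 1 below shows that optimal restart sequences have this robustness, starting at the discount factor for which they were optimized.

Our lower bounds pass through the finite version of the target discounted-sum problem [Boker et al., 2015]. Tang, Zhang and Xia [2026] prove that problem PSPACE-complete at each discount factor $1/b$ with $b\ge3$, using a constant number of weights. Our problem is in NP at those discount factors, so their result does not transfer unless NP = PSPACE. Our PSPACE reduction encodes a queue by a telescoping sum, as theirs does, and adds a counter to meet the incentive constraints. Our FPTAS borrows the separation of large and small items from Ibarra and Kim [1975], and the rule of keeping the largest hazing in each bucket from Berker and Conitzer.

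### 1.2 Overview

Section 2 fixes the notation. Section 3 proves that patience preserves optimal sequences and defines the critical discount factor. Section 4 bounds the length of the hazing period and computes the critical discount factor exactly. Section 5 gives the hardness results, which carry over to pure strongly symmetric equilibria of ordinary repeated games. Section 6 presents the FPTAS, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Problem Instance

We are given a symmetric two-player game with $n\ge2$ actions and integer payoffs in binary. For an action $a$:

- $p(a)$ is the payoff when both players choose $a$;
- $p^*(a)$ is the best payoff from answering $a$ with a different action;
- $\tau(a)=p^*(a)-p(a)$ is the *temptation* of $a$.

Any functions $p,p^*$ arise from a game: pay $p^*(a)$ for every answer to $a$ other than $a$.

An instance may also include an integer payoff target $w$. Rational data can be scaled to integers. Let $M$ be the largest difference between any two of these payoffs and the target, or 1 if they are all equal.

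A discount factor $\beta\in(0,1)$ has *interest rate* $\rho=(1-\beta)/\beta$. Likewise $\rho'$ belongs to $\beta'$, and $\rho^*$ to $\beta^*$.

### 2.2 Equilibria with Restarts

For a sequence $(a_0,a_1,\dots)$, write $p_k=p(a_k)$ and $p_k^*=p^*(a_k)$. Its *continuation values* are
$$v_k=(1-\beta)\sum_{i\ge0}\beta^ip_{k+i},\qquad\text{so that}\qquad v_{k+1}-v_k=\rho(v_k-p_k).$$
Its *value* is $v_0$. Deviating in round $k$ and restarting yields $(1-\beta)p_k^*+\beta v_0$. This is at most $v_k$ exactly when the *slack*
$$s_k=\frac{v_{k+1}-v_0}{\rho}-\tau(a_k)\tag{1}$$
is nonnegative. Note that $s_0=v_0-p_0^*$.

A sequence is *stable* if all its slacks are nonnegative. It is *optimal* if it has the largest value among stable sequences. If a stable sequence exists, so does an optimal one [Berker and Conitzer, 2024, Proposition 1].

The target $w$ is *attainable at $\beta$* if some stable sequence has value at least $w$. For $w=\min_a p(a)$, this just says that a stable sequence exists.

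A *plan* of *length* $T$ with *goal* $g$ is a sequence $(a_0,\dots,a_{T-1},g,g,\dots)$. Its slacks are constant from round $T$ on. Put $h(a)=p(g)-p(a)$, $h_k=h(a_k)$ and $\Delta=\tau(g)$. The *balance* in round $k$ is the discounted hazing still to come:
$$B_k=\frac{p(g)-v_k}{\rho}=\sum_{i=k}^{T-1}\beta^{i-k+1}h_i,\qquad B_{k+1}=(1+\rho)B_k-h_k.$$
The plan has value $p(g)-\rho B_0$. It is stable if and only if
$$B_0-B_{k+1}\ge\tau(a_k)\ \text{ for all }k<T,\qquad\text{and}\qquad B_0\ge\Delta.\tag{2}$$

## 3 Optimal Sequences and Patience

The sequence in Section 1 that lost its stability had a continuation value that fell. We first show that such a fall is never useful.

**Definition 1 (Rising plan, truncation).** A plan of length $T$ is *rising* if $v_0<v_1<\dots<v_T$. Equivalently, $B_0>\dots>B_T=0$, or $h_k>\rho B_k$ for all $k<T$. The *truncation* of a sequence is the plan $(a_0,\dots,a_{k-1},a_k,a_k,\dots)$ of length $k$, where $k$ is the first round with $p_k\ge v_k$.

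Such a round exists, since any round with the highest payoff in the sequence has $p_k\ge v_k$.

**Lemma 1.**

(a) *If two sequences agree in rounds $0,\dots,k$, the one with the weakly larger value has weakly larger slack in those rounds.*

(b) *The truncation of a sequence is rising. Its value, and its slacks up to and including its first goal round, are at least those of the sequence. In particular, truncation preserves stability.*

(c) *The continuation values of every optimal sequence are nondecreasing.*

*Proof.* (a) If the values differ by $d\ge0$, then for $i\le k$ the numbers $v_{i+1}$ differ by $\beta^{-i-1}d\ge d$. Apply (1).

(b) Suppose $p_k\ge v_k$, and repeat $a_k$ forever from round $k$. This raises $v_i$ by $\beta^{k-i}(p_k-v_k)$ for each $i\le k$. By (a), the slacks in rounds $0,\dots,k$ do not fall, and all later slacks equal the one in round $k$. If $k$ is the first such round, then $v_i>p_i$ still holds for $i<k$, so the plan is rising.

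(c) If $p_k>v_k$ for some $k$, the same modification gives a stable sequence with strictly larger value. Hence $p_k\le v_k$, that is, $v_{k+1}\ge v_k$. ∎

**Theorem 1.** *Let a sequence be optimal at $\beta$, or more generally stable at $\beta$ with nondecreasing continuation values. At every $\beta'>\beta$, it is stable and its value is at least its value at $\beta$. If $v_1>v_0$, then at $\beta'$ all its slacks are positive and its value is strictly larger.*

*Proof.* We use the standard expression of a discounted average in terms of less patient ones. Let $v'_k$ be the continuation values at $\beta'$, and let $\lambda=(1-\beta')/(1-\beta)$. Substituting $p_i=(v_i-\beta v_{i+1})/(1-\beta)$ gives
$$v'_k=\lambda v_k+\lambda(\beta'-\beta)\sum_{j\ge1}\beta'^{\,j-1}v_{k+j}.$$
The weights are positive and sum to 1. Hence $v_0'\ge v_0$, strictly if $v_1>v_0$.

Now subtract the formula for $v'_0$ from the formula for $v'_{k+1}$. Every difference $v_{k+1+j}-v_j$ is nonnegative, so
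$$\frac{v'_{k+1}-v'_0}{\rho'}\ \ge\ \frac{\lambda(v_{k+1}-v_0)}{\rho'}\ =\ \frac{\beta'}{\beta}\cdot\frac{v_{k+1}-v_0}{\rho}.$$
Thus no slack falls, and every slack rises if $v_1>v_0$. ∎

A player's incentives depend only on her own discount factor. So a sequence optimized for the least patient member of a population is an equilibrium for the whole population.

**Proposition 1.** *Every game and target $w$ fall under one of three cases.*

(a) *If some action has $p(a)\ge\max\{p^*(a),w\}$, then $w$ is attainable at every $\beta$.*

(b) *Otherwise, if $\max_a p(a)\le\max\{\min_ap^*(a),w\}$, then $w$ is attainable at no $\beta$.*

(c) *Otherwise, $w$ is attainable exactly on an interval $[\beta^*,1)$, and $1/(2M)\le\rho^*\le M$.*

*Proof.* In case (a), repeat $a$ forever. Outside case (a), a stable sequence with value at least $w$ satisfies
$$p_0+1\le\max\{p_0^*,w\}\le v_0\le(1-\beta)p_0+\beta\max_ap(a).$$
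This gives $v_0<\max_a p(a)$, which proves (b). It also gives $\beta\ge1/M$, hence $\rho\le M$.

In case (c), let $g$ maximize $p$ and let $f$ minimize $p^*$. Then $p(g)>\max\{p^*(f),w\}>p(f)$ and $1\le\Delta\le M$. Take $\rho=1/(2M)$. Since $h(f)/\rho>\Delta$, there is a least $T$ for which $T$ rounds of $f$, followed by $g$ forever, give $B_0\ge\Delta$. Then $B_0\le2M$, so
$$v_0\ge p(g)-1\ge\max\{p^*(f),w\}.$$
The slack of $f$ is nonnegative in round 0 and increases afterwards, so $w$ is attainable at this rate.

By Theorem 1, the discount factors at which $w$ is attainable form an interval extending to 1. It contains its left endpoint, because the space of sequences is compact and each $v_k$ is jointly continuous in the sequence and in $\beta$. ∎

**Definition 2 (Critical discount factor).** In case (c), the instance is *nontrivial*. We call $\beta^*$ its *critical discount factor* and $\rho^*$ its *critical interest rate*.

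For Table 1 with $w=0$, a stable plan needs $3\le v_0\le p(g)-\rho\tau(g)$. No goal permits this when $\rho>1$. By Lemma 1(b), this confirms that $\beta^*=1/2$.

## 4 The Length of the Hazing Period

Fix a goal $g$. Think of $\Delta$ as a debt that bears interest $\rho$ and is repaid by hazing:
$$L_0=\Delta,\qquad L_{k+1}=(1+\rho)L_k-h_k.$$
Unlike $B_k$, the number $L_k$ depends only on earlier rounds.

**Definition 3 (Candidate).** A plan of length $T$ is a *candidate* if
$$0\le\rho L_k<h_k\qquad\text{for all }k<T.\tag{3}$$

**Lemma 2.** *Fix $\beta$ and a real number $w$. A shortest stable plan with value at least $w$ is a rising candidate. So is a shortest plan among those with all slacks positive and value greater than $w$.*

*Proof.* The truncation of the plan meets the same requirements and is no longer. So it is the plan itself, which is therefore rising. In particular, $h_k>\rho B_k>0$ for $k<T$. If $T=0$, we are done.

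Otherwise, replace $a_{T-1}$ by $g$. This shortens the plan and raises its value. By Lemma 1(a), the slacks before round $T-1$ do not fall. Minimality therefore forces the new slack at the goal to be nonpositive:
$$\sum_{i<T-1}\beta^{i+1}h_i\le\Delta.\tag{4}$$
Since $\beta^kL_k=\Delta-\sum_{i<k}\beta^{i+1}h_i$, we get $L_k\ge0$ for $k<T$. Finally, $L_0\le B_0$ implies $L_k\le B_k$, so $\rho L_k<h_k$. ∎

**Lemma 3.** *For every $\beta\in(0,1)$, a game has finitely many candidates. If $\beta=u/b$ in lowest terms, each has length at most*
$$n\,\kappa^n(1+\log_2M),\qquad\text{where }\kappa=\frac{\ln b}{\ln(1/\beta)}\ge1.$$

*Proof.* Fix $g$ and a finite or infinite word of actions satisfying (3). Put $y_k=\rho L_k$. Then
$$y_{k+1}=y_k-\rho(h_k-y_k)<y_k.$$
Let $\hat h_k$ be the least of the numbers $h(a)$ that exceed $y_k$. It is positive and nonincreasing in $k$. So the word splits into at most $n-1$ *phases*, on each of which $\hat h_k$ has a constant value $\hat h$. Within a phase, $h_k\ge\hat h$, and hence
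$$\hat h-y_{k+1}\ge(\hat h-y_k)/\beta,\qquad 0<\hat h-y_k\le M.$$
Every phase is therefore finite, and no infinite word satisfies (3). The finite words satisfying (3) form a finitely branching tree, which is finite by König's lemma.

If $\beta=u/b$, then $y_k$ is an integer multiple of $u^{-(k+1)}$. A phase occupying rounds $k,\dots,k'-1$ thus has $\beta^{-(k'-1-k)}\le Mu^{k+1}$. Equivalently, $\beta^{-k'}\le Mb^{k+1}$, so $k'\le\kappa(k+1+\log_2M)$. Apply this at most $n-1$ times, starting from $k=0$. ∎

**Theorem 2.** *Given a game and an algebraic $\beta\in(0,1)$, one can compute an optimal sequence or determine that no stable sequence exists. The critical discount factor of a nontrivial instance is algebraic and can be computed exactly.*

*Proof.* For algebraic $\beta$, a search of the tree lists all candidates, and we can test each one exactly. If a stable sequence exists, Lemmas 1(b) and 2 show that the best stable candidate is optimal.

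For the second statement, take a rising plan that attains $w$ at $\beta^*$. By Theorem 1, this plan attains $w$ exactly on $[\beta^*,1)$. That set is defined by finitely many polynomial inequalities with integer coefficients, so $\beta^*$ is algebraic.

Call a plan *strict* if its slacks are positive and its value exceeds $w$. The plan just chosen has positive length, because the instance is nontrivial. By Theorem 1, it is strict at every $\beta>\beta^*$. Conversely, a plan that is strict at $\beta$ attains $w$ slightly below $\beta$, so $\beta>\beta^*$.

Thus $\beta^*$ is the only discount factor at which $w$ is attainable but no plan is strict. By Lemma 2, both properties can be tested on the candidates. Enumerate the algebraic numbers in $(0,1)$ until one passes both tests. ∎

## 5 Computational Problem: Patience

**Definition 4 (Patience).** Given a game, a target $w$ and a rational $\beta\in(0,1)$, all in binary, **Patience** asks whether $w$ is attainable at $\beta$.

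For nontrivial instances, this asks whether $\beta^*\le\beta$. Guessing a plan of the length allowed by Lemma 3 gives the following upper bounds, since $\kappa\le b\ln b$ always and $\kappa=1$ when $u=1$.

**Corollary 1.** *Patience is in NEXP. It is in NP if $1/\beta$ is an integer, and also if both $\beta$ and $n$ are fixed.*

For lower bounds, we make the two pressures described in Section 1 meet at a single amount of hazing.

**Lemma 4.** *Let $\beta\in(0,1)$ be rational, and let $h^{(1)},\dots,h^{(m)},\Delta$ be positive rationals with $h^{(j)}>\rho\Delta$ for all $j$. In polynomial time one can build a game with $m+1$ actions that has a stable sequence at $\beta$ if and only if*
$$\Delta=\sum_{i<T}\beta^{i+1}h_i\tag{5}$$
*for some finite word $(h_i)$ over $\{h^{(1)},\dots,h^{(m)}\}$. With $w=\min_ap(a)$, the instance is nontrivial.*

*Proof.* Use an action $g$ with $(p,p^*)=(0,\Delta)$, and actions $j=1,\dots,m$ with $(p,p^*)=(-h^{(j)},-\rho\Delta)$. Scaling these payoffs to integers changes nothing. The instance falls under Proposition 1(c).

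If a stable sequence exists, take its truncation. Its value is at least $p_0^*\ge-\rho\Delta$, which exceeds every $-h^{(j)}$. Since the plan is rising, its goal is $g$, and $g$ does not occur earlier. Now $v_0=-\rho B_0$ gives $B_0\le\Delta$, while (2) gives $B_0\ge\Delta$. This is (5).

Conversely, a word satisfying (5) gives a plan with goal $g$ and $B_0=\Delta$. If $k<T$ and $B_k\le\Delta$, then
$$B_{k+1}\le\Delta+\rho\Delta-h_k=\Delta-\tau(a_k)<\Delta.$$
By induction, (2) holds. ∎

We also use the following **root test**. If a nonzero integer polynomial vanishes at $\beta=u/b$ in lowest terms, then $b$ divides its leading coefficient. If the next coefficient is zero, then $b^2$ divides the leading coefficient. To see this, clear denominators and reduce modulo $b$ or $b^2$.

**Theorem 3.** *For every fixed rational $\beta\in(0,1)$, Patience is NP-complete for games with four actions. It is NP-hard even to decide whether such a game has a stable sequence.*

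*Proof.* Membership is Corollary 1. We reduce from positive 1-in-3-SAT, which is NP-complete [Schaefer, 1978; Garey and Johnson, 1979]. Given three-element sets $I_1,\dots,I_m\subseteq\{1,\dots,N\}$, it asks for $z_1,\dots,z_N\in\{0,1\}$ with $\sum_{i\in I_j}z_i=1$ for all $j$.

*(a) Construction.* Let $e_i=2(2Ni^2+i)$. The differences $e_i-e_{i'}$ with $i\ne i'$ are even and pairwise distinct. Indeed, half of such a difference determines $i-i'$ through its residue modulo $2N$, and then determines $i+i'$. Put
$$E=e_N,\qquad W=2E+1,\qquad c_j=jW+E,\qquad T=(m+1)W+E+1.$$
Define the polynomials
$$\Phi=x^{(m+1)W}+\sum_{j=1}^m\sum_{i\in I_j}x^{c_j-e_i},\qquad Z=\sum_{j=1}^m x^{c_j},$$
$$Y_0=\sum_{j=1}^m\left(x^{c_j}+x^{c_j-1}\right)+\sum_{\substack{0\le e\le E\\ e\notin\{e_1,\dots,e_N\}}}x^{(m+1)W+e}.$$
Let $t=-(\Phi Y_0+Z)(\beta)$, $D=\max\{1,\Phi(\beta),|t|\}$ and $\Lambda=3D\beta^{-T}/(1-\beta)$. Use the three hazing costs
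$$\Lambda,\qquad\Lambda+1,\qquad\Lambda-\Phi(\beta),\qquad\text{with}\quad\Delta=\beta\Big(\Lambda\sum_{i<T}\beta^i+t\Big)>0.$$
Each cost exceeds $\rho\Delta=\Lambda(1-\beta^T)+(1-\beta)t$ by at least $\Lambda\beta^T-2D>0$. So Lemma 4 applies.

A word satisfying (5) has length exactly $T$. For any other length, divide (5) by $\beta$. The terms involving $\Lambda$ on the two sides then differ by at least $\Lambda\beta^T$. This exceeds the bound $D/(1-\beta)+D$ on the remaining terms.

Describe a word of length $T$ by two polynomials $X,Y$ of degree less than $T$, with coefficients in $\{0,1\}$ and disjoint supports. They mark the positions of the second and third costs, respectively. With $z=Y-Y_0$, equation (5) says that
$$F=X+Z-z\Phi$$
vanishes at $\beta$.

Suppose for the moment that
$$z=\sum_{i=1}^N z_ix^{e_i}\qquad\text{with all }z_i\in\{0,1\}.\tag{6}$$
Then $z\Phi$ consists of $x^{(m+1)W}z$ and $m$ disjoint blocks, the $j$th supported on $[c_j-E,c_j+E]$. In block $j$, the coefficient at $c_j$ is $\sum_{i\in I_j}z_i$. The coefficient at $c_j-1$ is zero by parity. All other coefficients lie in $\{0,1\}$, because the differences $e_i-e_{i'}$ are distinct.

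*(b) From an assignment to a word.* Given a solution, define $z$ by (6), and set $Y=Y_0+z$ and $X=z\Phi-Z$. By the preceding paragraph, $X$ and $Y$ have coefficients in $\{0,1\}$ and disjoint supports. Their degrees are less than $T$, and $F=0$.

*(c) From a word to an assignment.* Suppose $F(\beta)=0$. The coefficients of $z$ lie in $\{0,\pm1\}$. If $\deg z>E$, then $\deg(z\Phi)\ge T$, so $F$ has leading coefficient $\pm1$. This contradicts the root test.

Hence $Y$ agrees with $Y_0$ above degree $E$. All terms of $Y_0$ lie above degree $E$. So $z$ has coefficients in $\{0,1\}$, and $X$ vanishes on the support of $Y_0$.

In degrees at least $(m+1)W$, the polynomial $F$ agrees with $X-x^{(m+1)W}z$, whose coefficients lie in $\{0,\pm1\}$. By the root test, these coefficients of $F$ are all zero. Since $X$ vanishes on the support of $Y_0$, this forces $z$ to have the form (6).

Now every coefficient of $F$ lies in $\{0,\pm1\}$, except possibly those at the $c_j$. The coefficient at $c_j$ is $1-\sum_{i\in I_j}z_i\in\{1,0,-1,-2\}$, and the coefficient at $c_j-1$ is zero. Since $b\ge2$ and $b^2\ge4$, the root test excludes every possible leading term. Thus $F=0$, and each $I_j$ contains exactly one true variable. ∎

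In the limit $\beta\to1$, by contrast, any fixed number of actions is tractable: apply Lenstra's [1983] algorithm to the integer program of Berker and Conitzer. For $\beta\le1/2$, the number four in Theorem 3 is the least possible unless P = NP.

**Proposition 2.** *For every fixed rational $\beta\le1/2$, Patience is solvable in polynomial time for games with at most three actions.*

The proof is in Appendix A. When $\beta$ is part of the input, the hazing period can be long enough to carry out a polynomial-space computation.

**Theorem 4.** *Given a game and an integer $b\ge2$ in binary, it is PSPACE-hard to decide whether a stable sequence exists at $\beta=1-1/b$. In particular, Patience is PSPACE-hard.*

*Proof.* Consider a machine with states $Q$, alphabet $\Gamma$, a transition map $(q,y)\mapsto(q',y')$, and a queue of length $m$. One step reads $(q,y_0)$ and changes the configuration $(q;y_0,\dots,y_{m-1})$ to $(q';y_1,\dots,y_{m-1},y')$. Such machines simulate linear bounded automata by sweeping over the tape. It is therefore PSPACE-hard to decide whether a given configuration $\gamma_0$ leads to the accepting state $q_{\rm acc}$.

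We may assume that the machine stays in $q_{\rm acc}$ and writes only blanks there. Choose $\ell$ of polynomial size with $T=2^\ell-1>|Q||\Gamma|^m+m+1$. After $T-1$ steps, an accepting run is in state $q_{\rm acc}$ with a blank queue.

*(a) The machine.* Identify the states with $1,\dots,|Q|$. Identify the symbols with $0,\,|Q|+1,\,2(|Q|+1),\dots$, where 0 is the blank. Then $q+y$ determines $(q,y)$. Encode a configuration as $[\gamma]=q+\sum_i y_ix^i$.

The *machine polynomials* are the constant $q_{\rm acc}$ and, for each transition, $q+y-xq'-x^my'$. If $\gamma'$ follows $\gamma$, then $[\gamma]-x[\gamma']$ is the polynomial of the transition used.

**Claim 1.** If $[\gamma_0]=\sum_kx^kf_k$ for some finite word of machine polynomials, the machine accepts. If the machine accepts, there is such a word of length exactly $T$.

For the first part, let $\gamma_k$ be the configuration after $k$ steps, and suppose inductively that $[\gamma_k]=\sum_{i\ge k}x^{i-k}f_i$. The left side is nonzero, so the word has not ended. Comparing constant terms shows that either $\gamma_k$ is in state $q_{\rm acc}$, or $f_k$ is the correct transition and the induction continues. The word is finite, so the first alternative eventually occurs. For the second part, take the first $T-1$ transitions followed by the constant $q_{\rm acc}$.

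*(b) The counter.* Lemma 4 requires every round to repay more than the interest. We arrange this with a second family of polynomials.

**Claim 2.** In polynomial time one can compute a set $\mathcal U$ of integer polynomials and an integer polynomial $R_0$, all of degree at most $\ell$, with two properties. First, $U(1)=1$ for all $U\in\mathcal U$. Second, $R_0=\sum_{k<T}x^kU_k$ for some word over $\mathcal U$.

For $0\le k\le T$, let
$$R_k=\sum_{i=0}^{\ell-1}2^i\,\mathrm{bit}_i(T-k)\,x^{(i-k)\bmod\ell}.$$
Then $R_k(1)=T-k$ and $R_T=0$. The polynomials $U_k=R_k-xR_{k+1}$ therefore satisfy $U_k(1)=1$ and $\sum_{k<T}x^kU_k=R_0$.

For $i\ne k\bmod\ell$, bit $i$ has the same exponent in $R_k$ and in $xR_{k+1}$, so only its change matters. Thus $U_k$ is determined by three things: the residue $k\bmod\ell$, the number of trailing zeros of $T-k$, and bit number $k\bmod\ell$ of $T-k$.

To list $\mathcal U$, go through these at most $2\ell^2$ triples. For each triple whose last two entries are consistent, compute the polynomial using any positive $\ell$-bit number with those features in place of $T-k$. Each resulting polynomial has value 1 at $x=1$. This proves the claim.

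*(c) The game.* Write $\|\cdot\|$ for the sum of the absolute values of the coefficients. Let
$$\Lambda=2+\|[\gamma_0]\|+(m+1)\max_f\|f\|,$$
where $f$ ranges over machine polynomials. Form all polynomials $H=f+\Lambda U$ with $U\in\mathcal U$, and the target $G=[\gamma_0]+\Lambda R_0$. All of them have value at least 2 at $x=1$, and degree at most $d=\max\{m,\ell\}$. Let $J$ be their largest norm, and set $b=(d+3)J$.

Moving from $x=1$ to $x=\beta$ changes each of their values by at most $dJ/b<1$. Use the hazing costs $H(\beta)>1$ and $\Delta=\beta G(\beta)>0$. Since $\rho\Delta\le J/b<1$, Lemma 4 applies.

Equation (5) says that $G-\sum_kx^kH_k$ vanishes at $\beta$. Whatever the length of the word, the coefficients of this polynomial are at most $(d+2)J<b$ in absolute value. By the root test, (5) is equivalent to the identity $G=\sum_kx^kH_k$.

If this identity holds, all coefficients of $[\gamma_0]-\sum_kx^kf_k$ are divisible by $\Lambda$. They are smaller than $\Lambda$ in absolute value, so they vanish, and the machine accepts by Claim 1. Conversely, if the machine accepts, the two words of length $T$ from Claims 1 and 2 combine to give the identity. ∎

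These results also apply to ordinary repeated games with perfect monitoring and no public randomization. A profile there is *strongly symmetric* if both players choose the same action after every history.

**Corollary 2.** *In a finite symmetric two-player game, existence of a pure strongly symmetric subgame-perfect equilibrium is preserved when $\beta$ increases. For rational $\beta$ given as input, existence is decidable and PSPACE-hard. For each fixed rational $\beta\in(0,1)$, it is NP-complete with four actions.*

*Proof.* Such an equilibrium exists exactly when a stable sequence does, by the penal code argument of Abreu [1988]. A stable sequence, restarted after any deviation, is subgame perfect by the one-shot deviation principle. Conversely, these equilibria form a compact set, so if one exists, there is one with the least value $v_0$. Every continuation of it is worth at least $v_0$. Its path therefore satisfies $v_k\ge(1-\beta)p_k^*+\beta v_0$ and is stable. ∎

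## 6 Approximating the Critical Interest Rate

By Theorem 3, unless P = NP, no polynomial-time algorithm always finds a stable sequence at a prescribed $\beta$ when one exists, however poor a value we accept. We therefore approximate the patience, and keep both stability and the payoff target exact.

**Theorem 5.** *Let $\beta\in(0,1)$ and $\varepsilon\in(0,1]$ be rational, and define $\beta'$ by $\rho'=\rho/(1+\varepsilon)$. Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$.*

1. *Any plan it returns is stable at $\beta'$, and its value at $\beta'$ is at least its score. Its hazing period consists of at most $8/\varepsilon$ rounds followed by one repeated action, with the number of repetitions given in binary.*
2. *If a stable sequence exists at $\beta$, it returns a plan whose score is at least the optimal value at $\beta$.*

The running time is polynomial even when $\beta$ is exponentially close to 1.

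Fix a goal $g$. For a word of actions, put $c_i=\beta'^{\,i+1}h_i$ and $C_k=\sum_{i<k}c_i$. The *cost* of a word of length $k$ is $C_k$. Call the word *$P$-safe* if each of its rounds $i$ satisfies
$$C_{i+1}\ge\beta'^{\,i+1}\tau(a_i)+(1-\beta'^{\,i+1})P.\tag{7}$$
A plan whose hazing period has cost $H$ has balances $(H-C_i)/\beta'^{\,i}$ at $\beta'$. So (7) with $P=H$ is exactly condition (2) for round $i$. A $P$-safe word is also safe for every smaller $P$.

> **Algorithm 1: A stable plan for slightly more patient players**
>
> Set $K=\lfloor8/\varepsilon\rfloor$ and $\eta=\varepsilon^4/144$.
>
> **Step 1.** Record every plan of length 0 or 1 that is stable at $\beta'$. Its score is its value.
>
> **Step 2.** For each goal $g$ with $\Delta\ge1$, and each $P=\Delta(1+\eta)^j\le4M$ with $j=0,1,\dots$, let $\mathcal W_0$ contain only the empty word. For $k=0,\dots,K$:
>
> - Form all $P$-safe words $\omega a$ with $\omega\in\mathcal W_k$ and $h(a)>0$. For each, let $C$ be the cost of $\omega$, and let $c=\beta'^{\,k+1}h(a)$.
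>   - *First test.* If $\Delta\le C+c\le P$, record $(\omega,a,g,g,\dots)$.
>   - *Second test.* Otherwise, if $\max\{C,\Delta\}+2c\le P$ and $C+c/(1-\beta')>\Delta$, record $(\omega,a^r,g,g,\dots)$. Here $r\in\{r_0,r_0+1\}$, and $r_0$ is the least number of repetitions that gives cost at least $\Delta$.
>   - In both cases, the score is $p(g)-\rho'P$.
> - Divide $[0,P]$ into intervals of width $\eta P/K$, the last possibly shorter. Let $\mathcal W_{k+1}$ contain, for each interval, a word $\omega a$ of largest cost in that interval, if there is one.
>
> **Step 3.** Return a recorded plan of largest score, if there is one.

*Proof of Theorem 5.* *(a) Soundness.* A plan recorded in Step 2 has a hazing period of cost $H\in[\Delta,P]$. For the second test, this holds because each repetition adds at most $c$. Since $\omega a$ is $P$-safe, the slacks are nonnegative through the first of the repeated rounds. During the repetitions the balance decreases, so the slack increases. The goal rounds are stable because $H\ge\Delta$. The value is $p(g)-\rho'H\ge p(g)-\rho'P$.

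*(b) Completeness.* Take a shortest optimal plan at $\beta$. If its length $T$ is 0, Step 1 records it. Otherwise it is rising by Lemma 2. Its goal has $\Delta\ge1$, since otherwise repeating the goal would be stable and better.

Let $B_i$ be its balances **at $\beta$**, and let $c_i,C_i$ be its costs **at $\beta'$**. Put $S=B_0$. By (2) and (4), $\Delta\le S\le2M$. For $k<T$, define
$$A_k=\frac{\sum_{i\le k}\beta'^{\,i}B_i}{\sum_{i\le k}\beta'^{\,i}},\qquad P_k=S+\varepsilon A_k.$$
The balances decrease, so $A_k$ and $P_k$ are nonincreasing. In particular $P_k\le(1+\varepsilon)S\le4M$. Every $P\le P_k$ satisfies
$$p(g)-\rho'P\ge p(g)-\rho S,\tag{8}$$
and the right side is the optimal value at $\beta$.

**Claim 3.** For $k<T$, the word $(a_0,\dots,a_k)$ is $P_k$-safe, and
$$C_{k+1}=S-\beta'^{\,k+1}B_{k+1}+\varepsilon(1-\beta'^{\,k+1})A_k.\tag{9}$$

Indeed, $h_i=(1+\rho')B_i-B_{i+1}+\varepsilon\rho'B_i$. Multiplying by $\beta'^{\,i+1}$ and summing gives (9). By (2), $B_{k+1}\le S-\tau(a_k)$. Substituting this into (9) gives (7) for round $k$ with $P=P_k$. Earlier rounds follow because $P_i\ge P_k$ for $i\le k$.

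From now on, let $k$ be the first round in which

(i) $C_{k+1}\ge S$, or

(ii) $c_k\le\varepsilon A_k/4$.

Such a round exists, since (9) gives $C_T\ge S$. By the choice of $k$, we have $C_k<S$.

**Claim 4.** We have $k\le8/\varepsilon$ and $A_k\ge\varepsilon S/9$. If $k\ge1$, then $\beta'^{\,k+1}\ge\varepsilon^2/4$.

For $i<k$, we have $c_i>\varepsilon A_i/4\ge\varepsilon A_k/4$. Hence, for $i\le k$, equation (9) gives
$$B_i\ge\beta'^{\,i}B_i\ge S-C_i\ge C_k-C_i\ge(k-i)\,\varepsilon A_k/4.$$
Both the weights $\beta'^{\,i}$ and the balances decrease. By Chebyshev's sum inequality, $A_k$ is at least the unweighted mean of $B_0,\dots,B_k$. This gives $A_k\ge k\varepsilon A_k/8$, so $k\le8/\varepsilon$. It also gives $A_k\ge S/(k+1)\ge\varepsilon S/9$.

If $k\ge1$, then $C_k<S$ and (9) give
$$\varepsilon(1-\beta'^{\,k})A_{k-1}<\beta'^{\,k}B_k\le\beta'^{\,k}A_{k-1}.$$
So $\beta'^{\,k}>\varepsilon/2$, and $\beta'^{\,k+1}\ge\beta'^{\,2k}\ge\varepsilon^2/4$. This proves the claim.

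By (9), we also have
$$P_k-C_{k+1}=\beta'^{\,k+1}(B_{k+1}+\varepsilon A_k)\ge0.\tag{10}$$
Suppose first that (i) holds with $k=0$. Then $\Delta\le C_1\le P_0$, and Claim 3 shows that $(a_0,g,g,\dots)$ is stable at $\beta'$. Step 1 records this plan, and its value suffices by (8).

Otherwise, let $\Theta=C_{k+1}$ if (i) holds, and $\Theta=S+2c_k$ if it does not. In the first case, (10) and Claim 4 give $P_k-\Theta\ge\varepsilon^4S/36$. In the second, $P_k-\Theta\ge\varepsilon A_k/2\ge\varepsilon^2S/18$. Since $P_k\le2S$, both cases give
$$S\le\Theta\le(1-2\eta)P_k.$$
Let $P$ be the largest value in Step 2 that is at most $P_k$. Then $P\ge(1-\eta)P_k$, so
$$\Theta+\eta P\le P.\tag{11}$$

We show by induction that, for this $P$ and each $i\le k$, the set $\mathcal W_i$ contains a word with cost in $[C_i,\;C_i+i\eta P/K]$. This is clear for $i=0$. For $i<k$, append $a_i$ to such a word. The result is $P$-safe, by Claim 3 and because a larger cost only helps in (7). Its cost is at most $S+\eta P\le P$. Passing to the representative of its interval raises the cost by at most $\eta P/K$, which completes the induction.

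Thus some $\omega\in\mathcal W_k$ has cost $C\in[C_k,C_k+\eta P]$, and $\omega a_k$ is $P$-safe. If (i) holds, then $\Delta\le C+c_k\le P$ by (11), and the first test succeeds. If not, then (11) gives $\max\{C,\Delta\}+2c_k\le P$. Moreover, $h_k>\rho B_k\ge\rho'B_k$, so
$$C+\frac{c_k}{1-\beta'}=C+\frac{\beta'^{\,k}h_k}{\rho'}>C_k+\beta'^{\,k}B_k\ge S\ge\Delta.$$
Hence one of the two tests succeeds. The recorded score suffices by (8).

*(c) Time complexity.* There are $n$ goals, $O(\varepsilon^{-4}\log(2M))$ values of $P$, and $O(\varepsilon^{-1})$ layers. Each layer holds $O(\varepsilon^{-5})$ words, each with at most $n$ extensions. The algorithm therefore examines $O(n^2\varepsilon^{-10}\log(2M))$ extensions. All tests use rationals of polynomial bit length.

It remains to find $r$. When the second test succeeds, $C+c<\Delta$ and
$$r_0=\left\lceil\frac{\ln\theta}{\ln\beta'}\right\rceil,\qquad\theta=1-\frac{(1-\beta')(\Delta-C)}{c}\in(0,1).$$
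Both $\theta$ and $\beta'$ have polynomial bit length. Polynomially many bits of their logarithms thus give an upper estimate of the ratio with error below 1. Its ceiling is $r_0$ or $r_0+1$. ∎

**Corollary 3.** *The critical interest rate of a nontrivial instance has an FPTAS. Given a rational $\varepsilon\in(0,1]$, one can compute a rational $\hat\rho$ with*
$$\rho^*/(1+\varepsilon)^2\le\hat\rho\le\rho^*,$$
*together with a stable plan that attains $w$ at rate $\hat\rho$, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Run Algorithm 1 at each rate $\rho=(1+\varepsilon)^j/(2M)\le M$ with $j=0,1,\dots$. Take the largest rate that gives a score of at least $w$, and output its $\rho'$ and its plan. Soundness gives $\hat\rho\le\rho^*$. By Proposition 1, some tested rate lies in $[\rho^*/(1+\varepsilon),\rho^*]$, and $w$ is attainable at that rate. By completeness, that run gives a score of at least $w$. ∎

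## 7 Future Work

Three gaps remain in the complexity of Patience. In general, we have placed it only between PSPACE-hardness and membership in NEXP. For a fixed discount factor such as $2/3$, the bound in Lemma 3 is exponential in the number of actions, and a polynomial bound would put the problem in NP. For three actions and a fixed $\beta>1/2$, we do not know whether the problem is in P.

Our proofs also depend on both players following the same sequence. Lemma 1 replaces the tail of a sequence by one repeated action, which helps both players at once. In the asymmetric model of Fleischmann et al. [2025], the same change can help one player and harm the other. It would be interesting to know which asymmetric games still have a critical discount factor.

## A Missing Proofs

### A.1 Proof of Proposition 2

Suppose a stable sequence exists, and let $\sigma$ be a shortest optimal plan. Plans of length 0 can be checked directly, so assume that its length $T$ is positive. By Lemmas 2 and 3, $\sigma$ is rising and $T=O(\log(2M))$. Its hazing period uses at most two actions, neither of which is its goal $g$.

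Let $\omega$ be the shortest prefix of $\sigma$ that contains every action of the hazing period. It has the form $(a)$ or $(a,\dots,a,a')$. There are polynomially many choices of $(g,T,\omega)$, and we try them all.

For each choice, consider the plans of length $T$ with goal $g$ whose hazing periods begin with $\omega$ and use only the actions of $\omega$. Order these actions by hazing cost, breaking ties arbitrarily, and order the plans lexicographically. Since $\beta\le1/2$, each power of $\beta$ is at least the sum of all higher powers. So $B_0$ is nondecreasing in this order. Binary search finds a plan $\sigma'$ with the least $B_0\ge\Delta$, if one exists.

For the correct choice of $(g,T,\omega)$, the value of $\sigma'$ is at least that of $\sigma$. By Lemma 1(a), its slacks are nonnegative in the rounds of $\omega$. Its slack at the goal is nonnegative because $B_0\ge\Delta$. Thus every action of $\sigma'$ has nonnegative slack at its first occurrence.

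By Lemma 1(b), the truncation of $\sigma'$ has the same property and at least the same value. It is rising, so the slack of an action cannot fall between its occurrences. It is therefore stable, and hence optimal.

The algorithm tests the truncations obtained from all choices, along with the plans of length 0. It answers yes if one of them is stable with value at least $w$. ∎
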